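\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A note on differentially private clustering in low intrinsic dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines how the additive error of differentially private
$k$-median and $k$-means depends on the ambient dimension $d$ when
the data have a low-dimensional shape in an unknown position. The worst-case
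factor $\sqrt d$ can be replaced by a geometric parameter of the data,
and for every shape this parameter is also a lower bound, up to logarithmic
factors. For data of fixed doubling dimension $\lambda$ we obtain the optimal
dependence on $k$ as well. For $k$-median the error is
$\widetilde\Theta(k^{1-1/\lambda}d^{\lambda/(2\lambda+2)})$, with almost the
multiplicative factor of any non-private algorithm.
\end{abstract}

\section{Clustering in low intrinsic dimensions}

We study the additive error that differential privacy forces on Euclidean
clustering. The multiplicative factor can be almost that of any non-private
algorithm \cite{GKM20}. Nguyen \cite{Ngu20} derived such a result from a
geometric fact: in dimension $\lambda$, using
$k(1/\epsilon)^{O(\lambda)}\log(n/\epsilon)$ centers instead of $k$ lowers
the optimal cost to an $O(\epsilon)$ fraction. He remarked that doubling
dimension $\lambda$ is enough for this. His algorithm, however, computes its
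final centers in the ambient space $\R^d$ and pays for all $d$ dimensions.
So do the algorithms with additive error $\tO(k\sqrt d)$
\cite{CNX21,DHS24,AACH27}, a bound that is optimal on worst-case data
\cite{PTU24}. We ask how much of this error remains when the data are
intrinsically low-dimensional.

\begin{defn}
A dataset $D$ is a multiset of at most $n$ points in the unit ball of $\R^d$.
Fix $z=1$ ($k$-median) or $z=2$ ($k$-means), and let
\[
\cost(D,S)=\sum_{x\in D}\dist(x,S)^z,\qquad OPT_k(D)=\min_{|S|\le k}\cost(D,S).
\]
An algorithm $\mathcal A$ is $(\epsilon_p,\delta_p)$-private if
$\Pr[\mathcal A(D)\in E]\le e^{\epsilon_p}\Pr[\mathcal A(D')\in E]+\delta_p$
for every event $E$ whenever $D'$ is $D$ with one point added or removed.
\end{defn}

Throughout, $k\le n$, $\epsilon_p\le1$, $0<\delta_p\le1/2$, and
$\epsilon\le1/24$ is an accuracy parameter. The notation $\tO$ hides a fixed
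polynomial in $1/\epsilon$ and $\log(nd/\delta_p)$. High probability means
$1-n^{-c}$ for any desired constant $c$. Our algorithms are private on all
inputs, and assumptions on the data are used only for accuracy.

\begin{defn}
For a finite set $P$, let $\omega_j(P)$ be the least $r$ such that $P$ lies
within distance $r$ of an affine flat of dimension at most $j$. The
\emph{flat dimension} $m(X)$ of $X\subseteq\R^d$ is the least integer
$m\ge1$ such that
\[
\omega_m(P)\le\frac m{\sqrt d}\,\diam(P)\qquad\text{for every finite }P\subseteq X.
\]
We say that $X$ has \emph{doubling dimension} $\lambda\ge1$ if, for all
$0<r\le R$, every subset of diameter at most $R$ can be split into at most
$(4R/r)^\lambda$ sets of diameter at most $r$.
\end{defn}

The displayed inequality also holds for every $m\ge m(X)$, and $m(X)$ does not
grow when we pass to a subset. The usual doubling condition, that each ball is
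covered by $2^\lambda$ balls of half the radius, implies ours by iteration.

\begin{claim}\label{cl:geo}
We always have $m(X)\le\lceil\sqrt d\rceil$, and $m(X)\le j$ if $X$ lies in a
flat of dimension $j\ge1$. Moreover:
\begin{enumerate}
\item If $X$ has doubling dimension $\lambda$, then
$m(X)\le\lceil(4\sqrt d)^{\lambda/(\lambda+1)}\rceil$.
\item Let $X=\varphi([0,1]^\lambda)$ and let $\lambda,s\ge1$ be constant integers.
If the order $s$ partial derivatives of $\varphi$ are continuous with norm $O(1)$, and
$\|\varphi(a)-\varphi(b)\|=\Omega(\|a-b\|)$, then
$m(X)=O(d^{\lambda/(2\lambda+2s)})$.
\end{enumerate}
\end{claim}

\begin{proof}
The first sentence is immediate. Let $P\subseteq X$ have diameter $R$.
For part 1, let $m$ be the stated bound and assume $m<\sqrt d$. Split $P$ into
at most $(4\sqrt d/m)^\lambda\le m$ sets of diameter at most $mR/\sqrt d$, and take a
flat through one point of each.

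For part 2, the preimage of $P$ lies in a cube of side $O(\min(R,1))$. Divide it
into $t^\lambda$ subcubes, where $t=\lceil d^{1/(2\lambda+2s)}\rceil$. On each
subcube, $\varphi$ is within $O(Rt^{-s})=O(Rt^\lambda/\sqrt d)$ of a Taylor
polynomial of degree $s-1$. The coefficients of all these polynomials span
$O(t^\lambda)$ dimensions.
\end{proof}

We prove two results. First, $m(D)$ can replace $\sqrt d$ in the additive error,
at the price of a factor $1+O(\epsilon)$ in the approximation
(Theorem~\ref{thm:high}). Conversely, for \emph{every} set $X$, a constant
approximation that works on all similar copies of $X$ has additive error
$\widetilde\Omega(m(X)/\epsilon_p)$ (Theorem~\ref{thm:shape}). For constant
approximations the two bounds are $\tO(k)$ apart, so they settle the dependence on
$d$ for every shape. Second, for fixed doubling dimension $\lambda$ we close the gap
in $k$. The optimal additive error is
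\[
\widetilde\Theta\left(k^{\max(0,\,1-z/\lambda)}\;d^{\lambda/(2\lambda+2)}/\epsilon_p\right)
\]
(Theorems~\ref{thm:doubling} and~\ref{thm:lowerdoubling}). Thus bounded doubling
dimension always improves $\sqrt d$ by a polynomial factor, but does not remove $d$.
For $\lambda=1$ the answer is $d^{1/4}$.

As far as we know, no clustering bound below $\sqrt d$ was known from doubling
dimension alone. The closest work is on private subspace estimation under a
large spectral gap \cite{SS21,Tsf24}, and on mean estimation for anisotropic
distributions, where \cite{DJYZZ24} gave upper bounds and \cite{GLSUZ26} showed
that an unknown covariance rules out dimension-free estimation. Intrinsic
dimension has also been used to improve the rate in $n$ for private synthetic
data \cite{DLSBHY24,He26}.

\section{Clustering with one center}

The main tool is a private sum of vectors that lie near an unknown subspace.
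The noise follows the covariance of the data, as in \cite{BGSUZ21,BHS23,KDH23}.
This is private only if all leverage scores are small. It is known that
reweighting a few vectors makes them small \cite{CLMMPS15}, and we choose weights
by a regularized form of Barthe's convex program (see \cite{HM13}). The point
is that these weights are stable on every input, however many vectors are reweighted.

We use the standard fact that a centered Gaussian vector $Z$ satisfies
\begin{equation}\label{eq:tail}
\|Z\|^2=O(\log(2/\beta))\cdot\E\|Z\|^2\quad\text{with probability }1-\beta.
\end{equation}

\begin{thm}\label{thm:sum}
For every $\tau\ge1/\sqrt d$ there is a polynomial time
$(\epsilon_p,\delta_p)$-private algorithm whose input is a multiset of $N\le n$ vectors
$v_1,\dots,v_N\in\R^d$ of norm at most $1$. If they all lie within distance $\tau$
of some $j$-dimensional linear subspace, then with high probability its output is
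within $\epsilon N+\tO((j+\tau\sqrt d)/\epsilon_p)$ of $\sum_iv_i$.
\end{thm}

\begin{proof}
Let $T=\ln(3d)$, $L=CT\ln(2/\delta_p)/\epsilon_p$ for a large constant $C$, and
$\rho^2=2L\tau^2/\epsilon$. For $t\in[0,\infty)^N$ define
\[
w_i=e^{-t_i},\qquad\Sigma=\rho^2I+\sum_iw_iv_iv_i^\top,\qquad
\ell_i=w_iv_i^\top\Sigma^{-1}v_i .
\]
The algorithm has two steps.
\begin{enumerate}
\item Find the $t\ge0$ that minimizes
$\ln\det\Sigma+\frac1L\sum_i\left(t_i+\frac{t_i^2}{2T}\right)$.
\item Output a sample from the Gaussian with mean $\mu=\sum_iw_iv_i$ and covariance $L\Sigma$.
\end{enumerate}

By the Cauchy--Binet formula, $\det\Sigma$ is a polynomial in $w$ with
nonnegative coefficients, so $\ln\det\Sigma$ is convex in $t$. Its gradient is
$-\ell$ and its Hessian is at most $\mathrm{diag}(\ell)\preceq I$. The objective is
therefore smooth and strongly convex, and projected gradient descent converges
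geometrically to the unique minimizer. We analyze the exact minimizer. The numerical
error can be made to change the output law by $\delta_p/\mathrm{poly}(n)$ in total
variation, which is absorbed by rescaling $\delta_p$.

The optimality conditions are
\begin{equation}\label{eq:kkt}
\ell_i\le\frac1L\left(1+\frac{t_i}T\right),\quad\text{with equality if }t_i>0.
\end{equation}
If $t_i>0$ then $1/L\le\ell_i\le e^{-t_i}/\rho^2$, so $e^{t_i}\le L/\rho^2\le d$.
Hence $t_i\le T$ and $\ell_i\le2/L$ for all $i$.

\emph{Stability.} Add a vector $v_0$, use primes for the new solution, and put
$w_0=\ell_0=0$ in the old one. For a set $J$ of indices,
\[
\sum_{i\in J}\ell_i=\tr\big(A(A+B)^{-1}\big)=d-\tr\big(B(A+B)^{-1}\big),
\quad\text{where }A=\sum_{i\in J}w_iv_iv_i^\top,\ B=\Sigma-A.
\]
The two expressions show that this sum is decreasing in $B$ and increasing in $A$
in the semidefinite order. So it cannot decrease when we raise weights inside $J$
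and lower weights outside $J$.

Take first $J=\{i:w_i>w_i'\}$. Then $\sum_J\ell_i\ge\sum_J\ell_i'$. But
$t_i'>t_i\ge0$ on $J$, so (\ref{eq:kkt}) gives $\ell_i'>\ell_i$ there. Thus $J$ is
empty and $w\le w'$. Take next $J=\{i:w_i'>w_i\}$, which contains $0$. Then
$\sum_J\ell_i'\ge\sum_J\ell_i$, and (\ref{eq:kkt}) gives
\[
\frac2L\ge\ell_0'\ge\sum_{i\in J\setminus\{0\}}(\ell_i-\ell_i')
\ge\frac1{LT}\sum_{i\ge1}(t_i-t_i').
\]
The numbers $\theta_i=1-w_i/w_i'$ are therefore nonnegative, with
$\sum_{i\ge0}\theta_i\le1+2T\le3T$.

\emph{Privacy.} Let $a=6T/L\le1/2$, and put
$E=\Sigma'^{-1/2}(\Sigma'-\Sigma)\Sigma'^{-1/2}\succeq0$ and
$b=(L\Sigma')^{-1/2}(\mu'-\mu)$. Then
\[
\tr E=\sum_i\theta_i\ell_i'\le a,\qquad
\|b\|\le\sum_i\theta_i\sqrt{w_i'\ell_i'/L}\le a.
\]
An invertible affine map sends the two output laws to $\mathcal N(-b,I-E)$ and
$\mathcal N(0,I)$. Let $F=(I-E)^{-1}-I$, so $F\succeq0$ and $\tr F\le2a$. The logarithm of
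the ratio of the two densities at $y$ is
\[
-\tfrac12\ln\det(I-E)-\tfrac12\|F^{1/2}(y+b)\|^2-\langle b,y\rangle-\tfrac12\|b\|^2 .
\]
Under either law, $y$ has mean of norm at most $a$ and covariance at most $I$.
By (\ref{eq:tail}), with probability $1-\delta_p$ this expression has absolute value
$O(a\log(2/\delta_p))\le\epsilon_p$. This proves privacy in both directions.

\emph{Accuracy.} Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of
$\sum_iw_iv_iv_i^\top$. The hypothesis gives $\sum_{h>j}\sigma_h\le N\tau^2$, so
\[
\sum_i\ell_i=\sum_h\frac{\sigma_h}{\sigma_h+\rho^2}\le j+\frac{\epsilon N}{2L}.
\]
By (\ref{eq:kkt}), at most $Lj+\epsilon N/2$ weights differ from $1$, which bounds
$\|\mu-\sum_iv_i\|$. The noise has expected squared norm at most
$LN+2L^2\tau^2d/\epsilon$. By (\ref{eq:tail}) and the AM--GM inequality, its norm is at most
$\epsilon N/2+\tO(L\tau\sqrt d)$ with high probability.
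\end{proof}

We use Theorem~\ref{thm:sum} as a gradient oracle, in balls of shrinking radius as
in the private geometric median algorithm of \cite{HSU24}. For a dataset $P$ with $N$
points, let $f(c)=\frac1N\sum_{x\in P}\|x-c\|$. Let $c^*$ be a minimizer in the convex
hull of $P$, and let $f^*=f(c^*)$. Put $r_i=2^{-i}$ and $i_{\max}=\lceil\log_2n\rceil$.

\begin{claim}\label{cl:descent}
For every $m\ge1$ there are $N_0=\tO(m/\epsilon_p)$ and a polynomial time
$(\epsilon_p,\delta_p)$-private algorithm that outputs points
$c_0,\dots,c_{i_{\max}+1}$ in the unit ball. If $m(P)\le m$ and $N\ge N_0$, then with
high probability, for every $i\le i_{\max}$ such that $i=0$ or $r_i\ge4f^*$,
\[
\|c_i-c^*\|\le r_i\qquad\text{and}\qquad f(c_{i+1})\le f^*+6\epsilon r_i.
\]
\end{claim}

\begin{proof}
Compute an estimate $\hat N\ge1$ of $N$ with the Laplace mechanism, and set $c_0=0$.
In phase $i$, define
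\[
g(y)=\frac1N\sum_{x\in P:\ \|y-x\|>\epsilon r_i}\frac{y-x}{\|y-x\|}.
\]
Let $\hat g(y)$ be the estimate of the sum from Theorem~\ref{thm:sum}, with
$\tau=4m/\sqrt d$ and accuracy $\epsilon/8$, divided by $\hat N$. Start at $y=c_i$
and take $\lceil\epsilon^{-2}\rceil$ steps $y\leftarrow y-\epsilon r_i\hat g(y)$, each
followed by projection onto $B(0,1)\cap B(c_i,r_i)$. Let $c_{i+1}$ be the average of the
points at which $\hat g$ was evaluated. There are $\tO(1)$ private calls in all, and
we split the privacy budget evenly among them.

To bound the error of $\hat g(y)$, divide the points in the sum into
$O(\log(n/\epsilon))$ rings $R/2<\|x-y\|\le R$. The points of one ring are within
$2Rm/\sqrt d$ of an $m$-dimensional flat. Their unit vectors are therefore within $\tau$
of a linear subspace of dimension $m+1$. So Theorem~\ref{thm:sum} applies with
$j=\tO(m)$. For a suitable $N_0$, both the sum and $\hat N$ have error at most
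$\epsilon N/4$, and then $\|\hat g(y)-g(y)\|\le\epsilon$.

Suppose $\|c_i-c^*\|\le r_i$, which holds for $i=0$. Since $\|\hat g\|\le2$, the usual
bound for projected gradient descent shows that $\langle\hat g(y),y-c^*\rangle$ is at
most $3\epsilon r_i$ on average over the phase. Each iterate has $\|y-c^*\|\le2r_i$, so
\[
f(y)-f^*\le\langle g(y),y-c^*\rangle+\epsilon r_i\le\langle\hat g(y),y-c^*\rangle+3\epsilon r_i.
\]
By convexity, $f(c_{i+1})\le f^*+6\epsilon r_i$. If $r_{i+1}\ge4f^*$, the triangle inequality gives
$\|c_{i+1}-c^*\|\le f(c_{i+1})+f^*\le2f^*+r_i/4\le r_{i+1}$, and the induction continues.
\end{proof}

\begin{cor}\label{cor:one}
For $z\in\{1,2\}$ there is a polynomial time $(\epsilon_p,\delta_p)$-private algorithm
that, on any dataset $P$, with high probability outputs a center of cost at most
$(1+O(\epsilon))OPT_1(P)+\tO(m(P)/\epsilon_p)$.
\end{cor}

\begin{proof}
We produce $\tO(1)$ candidates in the unit ball, add Laplace noise to their costs, and
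return the best. This selection loses $\tO(1/\epsilon_p)$. We try every power of two
$m\le2\lceil\sqrt d\rceil$, so consider the one with $m(P)\le m<2m(P)$. Every candidate costs
at most $4N$, so we may assume that $N$ exceeds any given bound of the form
$\tO(m/\epsilon_p)$.

Run Claim~\ref{cl:descent} and take the largest $i$ to which it applies. Then
$r_i\le\max(8f^*,1/n)$, so $c=c_{i+1}$ has $f(c)\le(1+48\epsilon)f^*+1/n$. This proves
the case $z=1$.

For $z=2$, we refine each of the points $c_i$, and analyze the result for $c$. Let
$\bar x$ be the mean of $P$ and let $\sigma^2=OPT_1(P)/N$. Then $f^*\le\sigma$, so
$f(c)\le3\sigma+1/n$. Ignore the points within $1/n$ of $c$. For each dyadic ring
$R/2<\|x-c\|\le R$, apply Theorem~\ref{thm:sum} to the vectors $(x-c)/R$ with
$\tau=4m/\sqrt d$, and multiply the result by $R$. The total estimates $N(\bar x-c)$
with error $2\epsilon Nf(c)+\tO(m/\epsilon_p)$. Divide by $\hat N$, add $c$, and project
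onto the unit ball. The resulting point $c'$ has
$\|c'-\bar x\|\le O(\epsilon\sigma)+A/N$, where $A=\tO(m/\epsilon_p)$. As we may assume
$N\ge A$, its cost is
$N\sigma^2+N\|c'-\bar x\|^2\le(1+O(\epsilon^2))OPT_1(P)+2A$.
\end{proof}

\section{Clustering in high dimensions}

The algorithms of \cite{BDLMZ17,GKM20,Ngu20} cluster a random projection of the data and
then find one center for each cluster in $\R^d$. Only the error of the last step depends
on $d$, and Corollary~\ref{cor:one} replaces that step.

\begin{thm}\label{thm:high}
Let $d'=C\epsilon^{-2}\log(k/\epsilon)$ for a large constant $C$. Suppose that an
$(\epsilon_p/2,\delta_p/2)$-private algorithm for the unit ball of $\R^{d'}$ finds $k$ centers of cost
at most $\alpha OPT_k+A$ with probability $0.95$. Then, with polynomial extra time, an
$(\epsilon_p,\delta_p)$-private algorithm finds for every dataset $D$ in $\R^d$, with
probability $0.9$, a set of $k$ centers of cost at most
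\[
(1+O(\epsilon))\,\alpha\,OPT_k(D)+\tO\big(A+k\,m(D)/\epsilon_p\big).
\]
\end{thm}

For constant $\epsilon$, one can take $\alpha=O(1)$ and $A=\tO(k/\epsilon_p)$
\cite{CNX21,DHS24}. One can also take $\alpha$ within a factor $1+O(\epsilon)$ of any
non-private approximation and $A=\tO(k^{O_\epsilon(1)}/\epsilon_p)$ \cite{GKM20,Ngu20}.

\begin{proof}
The algorithm is as follows.
\begin{enumerate}
\item Draw a $d'\times d$ matrix $G$ with independent $\mathcal N(0,1/d')$ entries. Map each
point $x$ to the point of the unit ball nearest to $Gx/(C\sqrt{\log n})$.
\item Run the given algorithm on the images. Partition $D$ into $P_1,\dots,P_k$
according to the center nearest to each image.
\item Apply Corollary~\ref{cor:one} to each $P_i$ with budget $(\epsilon_p/2,\delta_p/2)$.
\end{enumerate}
Given $G$ and the centers from step 2, a point affects only one $P_i$. Privacy follows by
composition.

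By \cite[Theorem 1.3]{MMR19}, with probability $0.99$ the map $G$ preserves
$\sum_iOPT_1(P_i)$ within a factor $1+\epsilon$, for all partitions of $D$ into $k$
parts at once. By (\ref{eq:tail}), with probability $0.99$ no point is clipped in
step 1. So step 2 gives
$\sum_iOPT_1(P_i)\le(1+O(\epsilon))\alpha OPT_k(D)+O(A\log n)$. In step 3 we have
$m(P_i)\le m(D)$, and we sum the bounds over $i$.
\end{proof}

\section{Clustering in low doubling dimensions}

In low doubling dimension the error can be sublinear in $k$, because a cluster that is
too small to locate is usually close to one that is large enough. We remove heavy cells
from fine to coarse scales. Heavy cells go back to \cite{FS05}, and locality-sensitive
hashing was used for private clustering in \cite{NS18}. Hashing loses logarithmic factors
in the distances. We recover them by the covering argument of \cite{Ngu20}, which turns
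any approximation into an $\epsilon$ fraction of the optimum.

\begin{thm}\label{thm:doubling}
For every $\lambda\ge1$ there is a polynomial time $(\epsilon_p,\delta_p)$-private algorithm that
outputs a weighted set $Y$ in the unit ball. If $D$ has doubling dimension $\lambda$, then
with high probability, for all $k$ and all sets $S$ of $k$ centers in the unit ball,
\[
|\cost(Y,S)-\cost(D,S)|\le O(\epsilon)\cost(D,S)+A_k,
\]
where
\[
A_k=\left(\frac{\log n}\epsilon\right)^{O(\lambda)}
\tO\left(k^{\max(0,\,1-z/\lambda)}\,d^{\lambda/(2\lambda+2)}/\epsilon_p\right).
\]
In particular, for small enough $\epsilon$, a non-private $\alpha$ approximation for $Y$,
projected onto the unit ball, costs at most $(1+O(\epsilon))\alpha OPT_k(D)+O(\alpha A_k)$ on $D$.
\end{thm}

\begin{proof}
We use the hash function of \cite{DIIM04}. Let $q=\lceil C\log n\rceil$ and
$\kappa=8q\sqrt{2\ln n}$. A \emph{partition at scale $\Delta$} puts $x$ in the cell labeled
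$(\lfloor2\langle g_i,x\rangle/\Delta+u_i\rfloor)_{i\le q}$, where the $g_i$ are standard
Gaussian vectors and the $u_i$ are uniform in $[0,1]$, all independent. It has two properties.

First, two points at distance more than $\Delta$ agree in one coordinate with probability at
most $1/2$. So with high probability the data in every cell have diameter at most $\Delta$.
Second, on a subset of $D$ of diameter at most $\Delta/\kappa$, the expected range of
$2\langle g_i,x\rangle/\Delta$ is at most $4\sqrt{2\ln n}/\kappa=1/(2q)$. So such a subset
lies in a single cell with probability at least $1/2$.

The scales $\Delta$ are the powers of two, in increasing order, from the first one that is
at least $1/n$ to the first one that is at least $4\kappa$. We run $q$ rounds at each scale.
Divide the privacy budget evenly, so that each round gets two shares $(\epsilon_0,\delta_0)$.
Let $m$ be the bound in part 1 of Claim~\ref{cl:geo}, and let $N_0$ be the threshold of
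Claim~\ref{cl:descent} for $m$ and one share. Put $b=C\ln(2/\delta_0)/\epsilon_0$ and
$N_1=N_0+2b/\epsilon=\tO(m/\epsilon_p)$. A round acts on the surviving points as follows.
\begin{enumerate}
\item Draw a new partition at scale $\Delta$.
\item To the count of each nonempty cell add Laplace noise of scale $1/\epsilon_0$,
conditioned to lie in $[-b,b]$. Release the cells whose noisy count is at least $N_1$,
together with these counts.
\item In each released cell, run Claim~\ref{cl:descent} and take the point $c_i$ with
$r_i=\min(1,4\Delta)$. Add it to $Y$, weighted by the noisy count, and delete the points of the cell.
\end{enumerate}

Step 2 is the usual thresholded histogram \cite{KKMN09}. It is
$(\epsilon_0,\delta_0)$-private because the noise hides a change of one in a count, and a cell
with one point is never released. Step 3 acts on disjoint cells. Whether a point survives
depends only on that point, the partitions and the earlier releases. So the algorithm is
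private by composition.

A released cell has at least $\max(N_0,b/\epsilon)$ points, so its weight is correct up to a
factor $1\pm\epsilon$. It also has $f^*\le\Delta$. By Claim~\ref{cl:descent} its center is
within $4\Delta$ of $c^*$, and hence within $5\Delta$ of each of its points.

Next we count survivors. Let $r=\Delta/(2\kappa)$. With high probability, for every
$x\in D$ and every scale, some round puts all of $D\cap B(x,r)$ in one cell. After that
round this set has fewer than $N_1+b\le2N_1$ survivors. In particular, fewer than $2N_1$
points survive the last scale.

Consider any other scale, so that $r<2$, and let $O_k$ be an optimal solution. The dataset splits
into at most $(16\kappa/\Delta)^\lambda$ sets of diameter at most $r$. The points within
$\Delta/\epsilon$ of $O_k$ split into at most $k(16\kappa/\epsilon)^\lambda$ such sets. The number
of points that survive scale $\Delta$ is therefore at most
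\begin{equation}\label{eq:surv}
\big|\{x\in D:\dist(x,O_k)>\Delta/\epsilon\}\big|
+2N_1(16\kappa)^\lambda\min(k\epsilon^{-\lambda},\Delta^{-\lambda}).
\end{equation}

Let $W$ be the sum, over the deleted points, of the $z$-th power of the distance to their
center. The first scale contributes $O(1)$. A point deleted at scale $2\Delta$ survived scale
$\Delta$, so the rest of $W$ is at most the sum over $\Delta$ of $(10\Delta)^z$ times
(\ref{eq:surv}). Summing a geometric series for each point, the first term of
(\ref{eq:surv}) contributes $O(\epsilon^z)OPT_k(D)$. For the second term,
$\Delta^z\min(k\epsilon^{-\lambda},\Delta^{-\lambda})$ is at most
$(k\epsilon^{-\lambda})^{1-z/\lambda}$ if $\lambda\ge z$, and at most $(4\kappa)^z$ otherwise.
Thus
\[
W\le O(\epsilon^z)OPT_k(D)+\left(\frac{\log n}\epsilon\right)^{O(\lambda)}N_1\,k^{\max(0,\,1-z/\lambda)}.
\]

Finally, $(u+v)^z\le(1+\epsilon)u^z+(2/\epsilon)^{z-1}v^z$ for $u,v\ge0$. So moving the deleted
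points to their centers changes the cost of $S$ by
$O(\epsilon)\cost(D,S)+O(\epsilon^{1-z}W)$. The noisy weights change it by a further factor
$1\pm\epsilon$, and the undeleted points cost $O(N_1)$. Since $OPT_k(D)\le\cost(D,S)$, the
theorem follows.
\end{proof}

\section{Lower bounds}

Say that an algorithm has \emph{error} $(\alpha,A)$ on a class of datasets if, on each of them,
it finds $k$ centers of cost at most $\alpha OPT_k+A$ with probability $1/2$. In this section
we assume $\alpha\ge1$, $\delta_p\le\epsilon_p/(50\sqrt d)$ and $n\ge k\sqrt d/\epsilon_p$. Put
\[
\nu=\lfloor1/\epsilon_p\rfloor,\qquad\gamma=\frac1{10\alpha},\qquad
\zeta=6\sqrt{\ln(50kd)/d}.
\]
We also assume $d\ge C\log(2k)$ for a large constant $C$, so that $\zeta\le1$.

The argument is a tracing attack in the spirit of \cite{BUV14,PTU24}, with a dual basis in
place of a fingerprinting code. Call a set $Q=\{q_1,\dots,q_M\}$ \emph{exposed} if
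$\diam(Q)\le\gamma$, $M\zeta\le1$, and each point is at distance at least $2M\zeta$ from the
affine hull of the others. A single point is exposed. Let $d/2\le d_0\le d$ and fix a unit vector
$u\in\R^{d_0}$. Place $Q$ isometrically in $u^\perp$ with $q_1=0$, and set $x_i=u+q_i$. A
\emph{hidden copy} of $Q$ consists of $\nu$ copies of each $Ux_i$, where $U$ is a uniformly random
orthogonal matrix.

\begin{claim}\label{cl:hidden}
Suppose an $(\epsilon_p,\delta_p)$-private algorithm outputs $k$ points of $\R^{d_0}$ on a hidden
copy of an exposed set. With probability $7/8$, every output is at distance at least $1/2$
from every input point.
\end{claim}

\begin{proof}
Let $\tau=M\zeta$. We first check that $x_i$ is at distance at least $\tau$ from the linear
span of the other $x_j$. This is clear if $M=1$. Otherwise take any coefficients $a_j$, $j\ne i$,
let $b=1-\sum_ja_j$, and fix $h\ne i$. Then
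\[
x_i-\sum_{j\ne i}a_jx_j=bu+\Big(q_i-\sum_{j\ne i}a_jq_j-bq_h\Big)+bq_h .
\]
The vector in parentheses has norm at least $2\tau$, so the whole has norm at least
$\max(|b|,2\tau-|b|)\ge\tau$.

Let $y_1,\dots,y_M$ be the dual basis in the span of the $x_i$, so that
$\langle y_i,x_j\rangle$ is $1$ if $i=j$ and $0$ otherwise. By the above, $\|y_i\|\le1/\tau$.
Moreover $u=\sum_iy_i$, because $u=x_1$ lies in the span and both sides have inner product
$1$ with every $x_j$.

Let $E_i$ be the event that some output $c$ has
$\langle c,Uy_i\rangle>\frac\zeta2\|c\|\|y_i\|$. Suppose we remove the copies of $Ux_i$ from the
input. Given the remaining points, $Uy_i/\|y_i\|$ is uniform on the unit sphere of their
orthogonal complement, and it is independent of the output. This complement has dimension at least
$d/4$. By the standard bound for spherical caps, $E_i$ then has probability at most
$k\exp(-d\zeta^2/32)\le1/(50d)$. Now apply group privacy for each fixed $U$ and average over $U$. On the
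full input,
\[
\Pr[E_i]\le\frac e{50d}+e\nu\delta_p\le\frac{2e}{50\sqrt d}.
\]
Since $M\le\sqrt d$, with probability $7/8$ no $E_i$ occurs. Every output $c$ then has
$\langle c,Uu\rangle\le M\zeta\|c\|/(2\tau)=\|c\|/2$, and so
$\|c-Uu\|^2\ge\|c\|^2-\|c\|+1\ge3/4$. All input points are within $1/10$ of $Uu$.
\end{proof}

A \emph{similar copy} of $X$ is its image under an isometry of $\R^d$ followed by a scaling.
It has the same flat dimension, so Theorem~\ref{thm:high} applies to datasets inside it with
$m(D)\le m(X)$.

\begin{thm}\label{thm:shape}
Let $X\subseteq\R^d$ be any nonempty set. If an $(\epsilon_p,\delta_p)$-private algorithm has error
$(\alpha,A)$ on the datasets that are contained in a similar copy of $X$, then
\[
A=\Omega\left(\frac{m(X)}{\alpha\,\epsilon_p\sqrt{\log(kd)}}\right).
\]
\end{thm}

\begin{proof}
Let $m=m(X)$ and $M=\max\big(1,\lfloor\gamma(m-1)/(2\zeta\sqrt d)\rfloor\big)$, so that
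$M=\Omega(m/(\alpha\sqrt{\log(kd)}))$. We find an exposed set of $M$ points in a scaled copy
of $X$. This is trivial if $M=1$.

Otherwise, by the minimality of $m$, some finite $P\subseteq X$ has
$\omega_{m-1}(P)>(m-1)\diam(P)/\sqrt d$. Scale so that $\diam(P)=\gamma$. Since $M\le m$, we get
$\gamma\ge\omega_{M-2}(P)>2M\zeta$. Choose $M$ points of $P$ that span a simplex of maximum
$(M-1)$-dimensional volume, which is positive. By maximality, each vertex is a farthest point of $P$ from the
affine hull of the other vertices. Its distance from that hull is thus at least
$\omega_{M-2}(P)$, and the vertices form an exposed set.

Run the algorithm on a hidden copy of this set, with $d_0=d$, scaled by $1/2$. Here
$\alpha OPT_k\le\alpha M\nu(\gamma/2)^z\le M\nu20^{-z}$. By Claim~\ref{cl:hidden}, the output costs at
least $M\nu4^{-z}$ with probability $7/8$. Hence $A\ge M\nu/20$.
\end{proof}

For the dependence on $k$, we attach hidden copies to the leaves of a tree.

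\begin{thm}\label{thm:lowerdoubling}
Fix $\lambda\ge1$ and let $d\ge C_\lambda\log(2k)$ for a large enough $C_\lambda$. If an
$(\epsilon_p,\delta_p)$-private algorithm has error $(\alpha,A)$ on the datasets of doubling
dimension $\lambda$, then
\[
A=\Omega_\lambda\left(\frac{k^{\max(0,\,1-z/\lambda)}}{\epsilon_p}
\left(\frac d{\alpha^2\log(kd)}\right)^{\lambda/(2\lambda+2)}\right).
\]
\end{thm}

\begin{proof}
Let $B=\lceil2^\lambda\rceil$ and $\theta=B^{-1/\lambda}\in[1/3,1/2]$. Let $H\ge0$ be the largest
integer for which $M=B^H$ satisfies $M^{1+1/\lambda}\le\gamma/(2\zeta)$, or $H=0$ if there is none.
In both cases $M\ge(\gamma/(2\zeta))^{\lambda/(\lambda+1)}/B$. Using orthonormal vectors indexed by
strings, let
\[
Q=\Big\{\gamma\sum_{i=1}^H\theta^ie_{\pi_1\cdots\pi_i}:\pi\in[B]^H\Big\}.
\]
This set has diameter at most $\gamma$. If $H\ge1$, each point has a coordinate of its own, of
size $\gamma\theta^H=\gamma M^{-1/\lambda}\ge2M\zeta$. So $Q$ is exposed.

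Let $h=\lfloor\log_Bk\rfloor$ if $\lambda>z$, and $h=0$ otherwise. Write
$\R^d=\R^{Bh}\times\R^{d_0}$, where $d_0\ge d/2$. For $\sigma\in[B]^h$ let
$a_\sigma=\sum_{i=1}^h\theta^ie_{i,\sigma_i}\in\R^{Bh}$, and let $Q_\sigma\subset\R^{d_0}$ be an
independent hidden copy of $Q$. Put $s=\theta^h/4$. The dataset is the union of the $B^h\le k$
clusters $\{a_\sigma\}\times sQ_\sigma$. It lies in the unit ball and has at most $n$ points.

We check its doubling dimension. The distinct points correspond to the strings
$\sigma\pi\in[B]^{h+H}$. Let $\Delta_j=\sqrt2\,\theta^{j+1}$ for $j<h$, and
$\Delta_j=\frac\gamma4\sqrt2\,\theta^{j+1}$ for $j\ge h$. Two points whose longest common prefix has
length $j$ are at distance between $\Delta_j$ and $\frac43\Delta_j$. Indeed, the geometric series
contributes at most $\frac43\Delta_j^2$ to the squared distance, and if $j<h$ the last $d_0$
coordinates add at most $4(1+\gamma^2)s^2\le\Delta_j^2/7$.

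Now take a subset of diameter at most $R$ with at least two distinct points, and let $r\le R$. If its longest
common prefix has length $j$, then $\Delta_j\le R$. Split it by prefixes of length $j'$, where
$j'\ge j$ is least such that $\frac43\Delta_{j'}\le r$ or $j'=h+H$. The parts have diameter at most
$r$. If $j'>j$ then $r<\frac43\theta^{j'-j-1}R\le4\theta^{j'-j}R$. So the number of parts is at most
$B^{j'-j}=\theta^{-\lambda(j'-j)}\le(4R/r)^\lambda$, as required.

Fix all clusters but one. Running the algorithm, projecting its centers onto $\R^{d_0}$ and
dividing by $s$ is a private algorithm on the remaining hidden copy. By Claim~\ref{cl:hidden}, with
probability $7/8$ that cluster is at distance at least $s/2$ from all centers. By Markov's
inequality, with probability $3/4$ this holds for at least half of the clusters, and then the cost is at
least $\frac12B^hM\nu(s/2)^z$. On the other hand,
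$\alpha OPT_k\le\alpha B^hM\nu(\gamma s)^z\le B^hM\nu(s/10)^z$. Therefore
\[
A\ge B^hM\nu s^z/10=\Omega\big(B^{h(1-z/\lambda)}M\nu\big),
\]
which is the stated bound.
\end{proof}

\end{document}
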